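# The Exact Order of the Variance of Array-RQMC with Randomly Rotated Scrambled Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Array-RQMC simulates $n$ copies of a Markov chain, sorts them at every step, and advances them with a freshly randomized quasi-Monte Carlo point set. We give matching upper and lower bounds on its variance for every chain, every sorting function, and every square-integrable cost accumulated up to a possibly unbounded hitting time. The bounds involve only a single copy of the chain, and their constants depend only on the parameters of the net. No smoothness, monotonicity or mixing is assumed. With $d$ uniforms per step, the upper bound holds for scrambled $(t,m,d+1)$-nets in base $b$ with a stratified first coordinate. The lower bound requires $t=0$, either $d=1$ or $b\ge3$, a random rotation of the ranks at each step, and $n$ above a threshold that does not depend on the chain.

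For this version of the method, we obtain a necessary and sufficient condition for a sorting function to beat the Monte Carlo rate. Sorting by expected future cost can fail it, and every locally Lipschitz sorting function fails it for an Asian option with at least three dates. In regenerative simulation of the $M/M/1$ queue with $d=1$ and $b=2$, the estimator of the total waiting time per cycle has variance of order $n^{-3/2}$, yet the ratio estimator of the steady-state mean has mean square error $O(n^{-2}\log^4n)$.

*Subject classifications:* Simulation: efficiency. Probability: Markov processes.
*Keywords:* Array-RQMC, scrambled nets, sorting function, lower bounds, regenerative simulation.

## 1 Introduction

The array-RQMC method of L'Ecuyer, Lécot and Tuffin (2008) applies to general state spaces, sorting functions and stopping times. Its authors proved a variance bound for scalar chains at a fixed step. They left two main problems open: to find better variance bounds, and to find good sorting functions for multidimensional states. In this paper we address both by determining the order of the variance for each individual chain and sorting function.

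**Markov Chain Setting.** On an arbitrary measurable state space, let
$$X_0=x_0,\qquad X_j=\varphi_j(X_{j-1},\mathbf U_j),\qquad Y=\sum_{j=0}^{\tau}c_j(X_j),$$
where the $\mathbf U_j$ are independent and uniform over $[0,1)^d$, and $\tau$ is the first time that $(j,X_j)$ enters a given set. After $\tau$, the chain stays in a cost-free state $\infty$. Beyond measurability, we assume only that $\tau<\infty$ a.s. and $E[Y^2]<\infty$. The goal is to estimate $\mu=E[Y]$.

Let $V_j(x)$ be the expected cost from step $j$ onward, given $X_j=x$. We call
$$g_j(x)(\mathbf u)=V_j(\varphi_j(x,\mathbf u))-\int V_j(\varphi_j(x,\mathbf v))\,d\mathbf v$$
the *response* of state $x$ at step $j$. It belongs to the Hilbert space $\mathcal H$ of square-integrable functions on $[0,1)^d$ with mean zero. The martingale expansion of $Y$ is
$$Y-\mu=\sum_{j\ge1}g_j(X_{j-1})(\mathbf U_j),\qquad \mathrm{Var}[Y]=\sum_{j\ge1}E\|g_j(X_{j-1})\|^2. \tag{1}$$

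**Known Convergence Results.** L'Ecuyer et al. (2008) obtain variance $O(n^{-3/2})$ for stratified sampling, a scalar state and $d=1$, under bounded variation conditions. Gerber and Chopin (2015) obtain $o(n^{-1})$ for scrambled nets and a Hilbert curve sort, under regularity conditions. Li et al. (2022) obtain $O(n^{-1-4/[\ell(\ell+4)]})$ in state dimension $\ell>1$ with a specially designed point set. Du et al. (2026) extend the $O(n^{-3/2})$ bound to scrambled nets, and prove $O(n^{-4/3})$ for scalar Metropolis–Hastings chains over a fixed horizon.

These are upper bounds over regularity classes. Observed rates are often better and vary from one model to another (L'Ecuyer et al., 2018; Ho and Owen, 2026). We know of no earlier result that gives the order of the variance for a general chain.

**Two-Sided Bounds.** Split the response into parts $g_j^{(r)}$ that oscillate in $\mathbf u$ on boxes of volume $b^{-r}$. Let $\omega_j^2(f,\delta)$ be the average conditional variance of $f(X_{j-1})$ over windows of probability $\delta$ in the sorting order. Under Assumption 1 below, which concerns only the point set, and for $n$ above a fixed threshold, Theorem 6 shows that step $j$ contributes to the variance an amount comparable to
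$$v_n\big(E\,g_j(X_{j-1})\big)+\frac1n\sum_{r\ge0}\omega_j^2\big(g_j^{(r)},\,b^r/n\big).$$
Here $v_n$ is the variance of ordinary $d$-dimensional RQMC integration. The interaction between the copies has disappeared from this expression, and the constants do not deteriorate with the number of steps. Section 4 applies it to sorting functions and random stopping times.

**Method of Proof.** Expansions such as (1) are standard, and Du et al. (2026) also work with the expected future cost. Our one-step variance calculation is that of Owen (1997). The main new ingredient is in Lemmas 4 and 5. They show that, for any square-integrable function, the differences between neighbors in a sorted sample are comparable to a modulus of continuity, provided that the counts of the sample satisfy Poisson-type moment bounds. The lower bound uses the level-set argument of Cheeger (1970).

## 2 The Array-RQMC Algorithm

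A $(t,m,d+1)$-net in base $b$ has $n=b^m$ points, with $b^t$ of them in every product of $b$-adic intervals of volume $b^{t-m}$. We fix such a net, with $m\ge1$, whose first coordinates fall one in each interval $[i/n,(i+1)/n)$. All $d+1$ coordinates receive the nested uniform scramble of Owen (1995). The *sorting functions* $h_j$ are arbitrary measurable maps from the state space to $[-\infty,\infty]$.

**Array-RQMC algorithm.** Start $n$ copies at $x_0$. For $j=1,2,\dots$, until all copies have stopped:

1. Give each copy a fresh independent uniform label $\zeta\in[0,1)$. Rank the copies by $h_j(\text{state})$, breaking ties by $\zeta$.
2. Scramble the net afresh, list its points by their first coordinate, and delete that coordinate. Call the result $\mathbf u_0,\dots,\mathbf u_{n-1}$.
3. Take $K=0$ (*plain version*) or draw $K$ uniformly from $\{0,\dots,n-1\}$ (*rotated version*). Advance the copy of rank $i$ with $\mathbf u_{(i+K)\bmod n}$.

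Return the average $\bar Y_n$ of the $n$ total costs.

Both versions fit the framework of L'Ecuyer et al. (2008). Our lower bounds need the following.

**Assumption 1** *The rotated version is used, $t=0$, and either $d=1$ or $b\ge3$.*

Nets with $t=0$ exist for every prime power $b\ge d$ (Niederreiter, 1992). For $d=1$, the two-dimensional Sobol' net will do.

We now define the quantities in our bounds. For a function of one variable, let $E_k$ average over the $b$-adic intervals of length $b^{-k}$. For such an interval $I$, said to have level $k$, put $P_If=1_I(E_{k+1}f-E_kf)$. Also put $P_*f=\int f$.

In several variables, let $R$ be a list with one interval or $*$ for each coordinate, and let $P_R$ be the product of the corresponding operators. The $P_R$ are mutually orthogonal projections that sum to the identity. Let $a(R)$ be the number of intervals in $R$ and $|R|$ the sum of their levels. For $y\in\mathcal H$, define
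$$y^{(r)}=\sum_{|R|=r}P_Ry,\qquad v_n(y)=\mathrm{Var}\Big[\frac1n\sum_iy(\mathbf u_i)\Big].$$

Fix a step $j$. Let $\nu$ be the law of $Z=(X_{j-1},\zeta)$, with $\zeta$ uniform and independent of $X_{j-1}$. If $F$ is the distribution function of $h=h_j(X_{j-1})$, the *position*
$$S(Z)=F(h-)+\zeta\,\big(F(h)-F(h-)\big)$$
is uniform over $[0,1)$, which we regard as a circle. Positions are nondecreasing along the ranking of the copies. For $f\in L^2(\nu)$ with values in a separable Hilbert space, define
$$\omega_j^2(f,\delta)=\int_0^1\mathrm{Var}\big[f(Z)\mid S\in[a,a+\delta)\bmod1\big]\,da\qquad(0<\delta\le1),$$
where the variance of a vector is its mean square distance from its mean. For $\delta>1$, put $\omega_j^2(f,\delta)=\mathrm{Var}[f(Z)]$. We drop the index $j$ when it is fixed.

## 3 Convergence

In this section, $\lesssim$ and $\asymp$ hide positive constants that depend only on $b$, $d$ and $t$. We put $\Gamma=b^{t+d}$.

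### 3.1 Sums of Squares over Blocks and Arcs

For vectors $y_0,\dots,y_{n-1}$ and a set $B$ of indices, let
$$\mathcal E(B)=\min_c\sum_{i\in B}\|y_i-c\|^2=\frac1{|B|}\sum_{\{i,i'\}\subset B}\|y_i-y_{i'}\|^2. \tag{2}$$
Indices are taken modulo $n$, and a *block* is a run of consecutive indices. Define
$$Q_k(y)=\frac1k\sum_{a=0}^{n-1}\mathcal E(\{a,\dots,a+k-1\})\qquad(k\le n),$$
and $Q_k=Q_n$ for $k>n$. For an arc $I$, write similarly $\mathcal E(I)=\min_cE[\|f-c\|^2;S\in I]$. Then $\omega^2(f,\delta)=\delta^{-1}\int_0^1\mathcal E([a,a+\delta))\,da$.

Both $Q_k^{1/2}$ and $\omega(\cdot,\delta)$ are seminorms, with $Q_k\le Q_n\le\sum\|y_i\|^2$ and $\omega^2(f,\delta)\le\mathrm{Var}[f]$. Since $\mathcal E$ is superadditive over disjoint sets, neither decreases when $k$ or $\delta$ is multiplied by a positive integer.

**Lemma 1** *If $2\le k\le k'\le Ck$ and $\delta\le\delta'\le C\delta$, then $Q_k\asymp Q_{k'}$ and $\omega(f,\delta)\asymp\omega(f,\delta')$, with constants depending only on $C$.*

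**Proof.** Let $I$ and $J$ have means $m_I$ and $m_J$, and suppose that $|J\setminus I|\le|I\cap J|$. We have $|I\cap J|\,\|m_I-m_J\|^2\le2\mathcal E(I)+2\mathcal E(J)$. Taking $c=m_I$ then gives $\mathcal E(I\cup J)\le5\mathcal E(I)+6\mathcal E(J)$. Hence $kQ_k\le k'Q_{k'}\le11kQ_k$ for $k\le k'\le\min(n,3k/2)$, and we iterate. The proof for arcs is the same. □

### 3.2 Moment Bounds

We use two classical inequalities, both with absolute constants. For a martingale sum $\sum\Delta_l$ in a Hilbert space, with the initial value counted as a term,
$$E\Big\|\sum\Delta_l\Big\|^4\asymp E\Big(\sum\|\Delta_l\|^2\Big)^2 \tag{3}$$
(Burkholder, 1988). For a real martingale starting at 0,
$$E\Big(\sum\Delta_l\Big)^4\asymp E\Big(\sum E[\Delta_l^2\mid\text{past}]\Big)^2+\sum E\Delta_l^4 \tag{4}$$
(Hall and Heyde, 1980, Theorem 2.12).

**Lemma 2** *Fix $y_0,\dots,y_{n-1}\in\mathcal H$ with average $\bar y$, and let $T=\sum_iy_i(\mathbf u_{(i+K)\bmod n})$. Then $E[T]=0$ and*
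$$E[T^2]\le\Gamma\sum\|y_i\|^2,\qquad E[T^4]\lesssim\Big(\sum\|y_i\|^2\Big)^2+\sum\|y_i\|_4^4, \tag{5}$$
$$0\le E[T^2]-n^2v_n(\bar y)\lesssim\sum_{r\ge0}Q_{b^{r+1}}\big(y_0^{(r)},\dots,y_{n-1}^{(r)}\big), \tag{6}$$
$$v_n(\bar y)\le\frac\Gamma n\sum_{r\ge m-t-d}\|\bar y^{(r)}\|^2. \tag{7}$$
*Under Assumption 1, the sign $\lesssim$ in (6) can be replaced by $\asymp$.*

**Proof.** Condition on $K$ and relabel so that $K=0$. Then $T=\sum_iG(\mathbf p_i)$, where the $\mathbf p_i$ are the scrambled points and $G(v,\mathbf u)=y_{\lfloor nv\rfloor}(\mathbf u)$. Each point is uniform, so $E[T]=0$, and by approximation we may assume that only finitely many $P_RG$ are nonzero. Put $T_R=\sum_iP_RG(\mathbf p_i)$.

Fix the scrambles of all coordinates but one. Reveal the remaining scramble one interval at a time, longer intervals first. The step for $I$ reveals the permutation that gives the next digit to the points that have landed in $I$. Each of these digits is conditionally uniform. Thus every $T_R$ with entry $I$ in this coordinate is a martingale difference at that step, and those with entry $*$ are known at the start. It follows that the $T_R$ are orthogonal. Applying (3) to one coordinate after another, each time to the vector of partial sums already obtained, gives $E[T^4]\lesssim E(\sum T_R^2)^2$.

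By the net property, $T_R=0$ when $|R|+a(R)\le m-t$, and in particular when $|R|<m-t-d$. For every other $R$, the box supporting $P_RG$ holds at most $\Gamma$ points. Therefore
$$T_R^2\le\Gamma\sum_i(P_RG(\mathbf p_i))^2,\qquad E[T_R^2]\le\Gamma n\|P_RG\|^2. \tag{8}$$
This proves (7). It also proves $\mathrm{Var}[\sum G(\mathbf p_i)]\le\Gamma n\|G\|^2$ for every square-integrable $G$, which is the first part of (5). Apply this variance bound to $G^*=\sum_R(P_RG)^2$ to get
$$E[T^4]\lesssim E\Big(\sum G^*(\mathbf p_i)\Big)^2\le n^2\|G\|^4+\Gamma n\|G^*\|^2.$$
Iterating (3) on the unit cube gives $\|G^*\|^2\lesssim\|G\|_4^4$, which completes (5).

The $T_R$ with first entry $*$ sum to $\sum\bar y(\mathbf u_i)$, whose variance is $n^2v_n(\bar y)$. For the other $R$, let $k_0$ be the level of the first entry and $r=|R|-k_0$. For fixed $r$ and $l$, the sum of $n\|P_RG\|^2$ over those $R$ with $k_0\ge m-l$ equals
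$$\Sigma_{l,r}=\sum_B\mathcal E(B).$$
Here $B$ runs over the $b$-adic blocks of $\min(b^l,n)$ indices, and $\mathcal E$ is computed for the $y_i^{(r)}$. By superadditivity, $\Sigma_{l,r}\le2Q_{2b^l}$. By (8), the middle term of (6) is at most $\Gamma\sum_r\Sigma_{r+t+d,r}$. Lemma 1 now gives (6).

Let Assumption 1 hold. If $|R|\ge m$, the box holds at most one point, so $E[T_R^2]=n\|P_RG\|^2$. If $|R|=m-1$, it holds $b$ points whose next digits are distinct in each coordinate. The values of $P_RG$ at two of them have correlation $(1-b)^{-a(R)}$, so
$$E[T_R^2]=\big(1-(1-b)^{1-a(R)}\big)\,n\|P_RG\|^2.$$
The terms under consideration have $2\le a(R)\le d+1$, so this factor is at least $3/4$. The middle term of (6) is thus at least $\frac34\sum_r\Sigma_{r+1,r}$, and the average of $\Sigma_{r+1,r}$ over $K$ is $Q_{b^{r+1}}$. □

These moment bounds pass to whole trajectories without any loss in the number of steps.

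**Proposition 3** *Let the ranks at each step be any function of the past and the labels. The inputs $(\zeta_1,\mathbf U_1,\zeta_2,\mathbf U_2,\dots)$ of each copy are then independent and uniform. If $f$ is a square-integrable function of these inputs with mean zero, and $f_i$ is its value for copy $i$, then*
$$E\Big(\sum f_i\Big)^2\le\Gamma nE[f^2],\qquad E\Big(\sum f_i\Big)^4\lesssim n^2(E[f^2])^2+nE[f^4].$$

**Proof.** Continue the algorithm indefinitely, and count the labels and the points as separate stages $l$. At each stage, the input of a given copy is uniform conditionally on the past of the whole array. This gives the first claim.

Expand $f_i=\sum_l\Delta_{i,l}$ in martingale differences. Each $\Delta_{i,l}$ is a mean-zero function of the new input, and this function is determined by the past. Hence the sums $\sum_i\Delta_{i,l}$ are martingale differences for the array, and they obey (5) conditionally on the past. At the label stages this follows from independence. Summing over $l$ proves the second moment bound.

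Let $\Lambda_i=\sum_lE[\Delta_{i,l}^2\mid\text{past}]$. By (4) and (5),
$$E\Big(\sum f_i\Big)^4\lesssim E\Big(\sum\Lambda_i\Big)^2+n\sum_lE\Delta_{0,l}^4.$$
Now $\Lambda_i$ is itself a function of the inputs of copy $i$, with mean $E[f^2]$. The second moment bound gives $E(\sum\Lambda_i)^2\le n^2(E[f^2])^2+\Gamma nE[\Lambda_0^2]$. Finally, (4) gives $E[\Lambda_0^2]+\sum_lE\Delta_{0,l}^4\lesssim E[f^4]$. □

### 3.3 Neighbors in a Sorted Sample

Fix a step, and let $Z_0,\dots,Z_{n-1}$ be the labeled states in order of rank. Let $N(A)$ count those in a set $A$, and put $\alpha=n\nu(A)$. By Proposition 3,
$$E[N(A)]=\alpha,\qquad\mathrm{Var}[N(A)]\le\Gamma\alpha,\qquad E(N(A)-\alpha)^4\lesssim\alpha+\alpha^2. \tag{9}$$
We use nothing else about the sample. We write $Q_k(f)$ for $Q_k(f(Z_0),\dots,f(Z_{n-1}))$, and identify an arc with the set of states positioned in it.

For $k\le n/8$, cut the circle into $M=\lfloor n/k\rfloor$ equal *windows* $I_1,\dots,I_M$, indexed cyclically. Each has expected count $L=n/M\in[k,2k)$.

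**Lemma 4** *For $k\ge2$ and $f\in L^2(\nu)$, we have $E[Q_k(f)]\lesssim n\,\omega^2(f,k/n)$. If $k\le n/8$ and $f$ has a constant value $m_a$ on each window $I_a$, then*
$$E[Q_k(f)]\lesssim k\sum_a\|m_{a+1}-m_a\|^2. \tag{10}$$

**Proof.** We start with (10). If a block of $k$ points crosses $\lambda$ window boundaries, the Cauchy–Schwarz inequality bounds its $\mathcal E$ by $k\lambda\sum\|m_{a+1}-m_a\|^2$, summed over the boundaries crossed.

A given boundary is crossed by fewer than $k$ blocks. Each of them has $\lambda\le1+\lambda^++\lambda^-$, where $\lambda^\pm$ is the largest number of consecutive windows immediately to the right or left of the boundary that together hold fewer than $k$ points. The fourth moment bound in (9) gives $P[\lambda^\pm\ge l]\lesssim l^{-2}$ for $l\ge2$. Thus $E[\lambda^\pm]\lesssim1$, and (10) follows.

Now take a general $f$. If $k>n/8$, use $E[Q_k(f)]\le n\mathrm{Var}[f]$ and Lemma 1. Otherwise, by averaging over the origin of the windows, we can place them so that $\sum_a\mathcal E(I_a\cup I_{a+1})\le2\omega^2(f,2/M)$. Let $\bar f$ equal the mean $m_a$ of $f$ on each $I_a$. Since
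$$\mathcal E(I_a\cup I_{a+1})=\mathcal E(I_a)+\mathcal E(I_{a+1})+\frac{\|m_{a+1}-m_a\|^2}{2M},$$
both $E\|f-\bar f\|^2$ and $M^{-1}\sum\|m_{a+1}-m_a\|^2$ are $\lesssim\omega^2(f,k/n)$. It remains to use $E[Q_k(f-\bar f)]\le nE\|f-\bar f\|^2$ and to apply (10) to $\bar f$. □

The reverse inequality is harder. The variance of $f$ may come from very rare states, and the neighbors of such a state need not be typical. We treat rare and typical values separately.

**Lemma 5** *There is an $n_0$, depending only on $\Gamma$, such that $E[Q_k(f)]\gtrsim n\,\omega^2(f,k/n)$ for all $n\ge n_0$, $k\ge2$ and $f\in L^2(\nu)$.*

**Proof.** Put $p=1/256$, $k_0=\lceil20\Gamma/p\rceil$ and $n_0=8k_0$. By Lemma 1, we may assume that $k_0\le k\le n/8$. By summing over an orthonormal basis, we may assume that $f$ is real.

*Step 1: sparse sets.* Call $A$ *sparse* if $n\nu(A\cap I_a)\le pL$ for every $a$. We claim that a sparse set with $\alpha=n\nu(A)$ satisfies
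$$E\Big[\frac1k\sum_i\sum_{s=1}^k1\{Z_i\in A,\ Z_{i+s}\in A\}\Big]\le\frac\alpha2. \tag{11}$$
If $\alpha<8pL$, the left side is at most $E[N(A)^2]/k\le\alpha(16p+\Gamma/k)\le\alpha/2$.

Otherwise, cut the circle into at least two arcs $J_l$ with a common value $\beta=n\nu(A\cap J_l)\in[4pL,8pL)$. By sparseness, each arc meets at least four windows and so contains two. Its expected count is at least $2k$, and Chebyshev's inequality gives $P[N(J_l)<k]\le2\Gamma/k$.

When $N(J_{l+1})\ge k$, the $k$ successors of any point of $J_l$ lie in $J_l\cup J_{l+1}$. The points of $J_l$ therefore contribute to (11) at most
$$\frac{E[N(A\cap(J_l\cup J_{l+1}))^2]}k+E\big[N(A\cap J_l);\,N(J_{l+1})<k\big]\le\frac{2\beta(2\beta+\Gamma)}k+\sqrt{\beta(\beta+\Gamma)\frac{2\Gamma}k}.$$
As $\Gamma\le\beta<16pk$, this is at most $\beta(64p+2\Gamma/k+2\sqrt{\Gamma/k})\le\beta/2$. Summing over $l$ proves (11).

*Step 2: functions with sparse support.* Let $w\ge0$ be square-integrable with $\{w>0\}$ sparse, and write $w_i=w(Z_i)$. Subtract both sides of (11) from $\alpha$, take $A=\{w^2>z\}$, and integrate over $z>0$. This gives
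$$\frac n2E[w^2]\le E\Big[\frac1k\sum_i\sum_{s=1}^k(w_i^2-w_{i+s}^2)_+\Big]\le2E\Big[\frac1k\sum_i\sum_{s=1}^kw_i|w_i-w_{i+s}|\Big].$$
By the Cauchy–Schwarz inequality, (2) and Lemma 1,
$$nE[w^2]\le16\,E\Big[\frac1k\sum_i\sum_{s=1}^k(w_i-w_{i+s})^2\Big]\le64\,E[Q_{2k}(w)]\lesssim E[Q_k(w)]. \tag{12}$$

*Step 3: typical values.* Let $q_a^-\le q_a^+$ be quantiles of $f$ of orders $p$ and $1-p$, conditionally on $I_a$. Let $\theta_a$ be the length of the smallest interval containing $q_a^\pm$ and $q_{a+1}^\pm$. By Chebyshev's inequality, with probability at least $1/2$ the arc $I_a\cup I_{a+1}$ holds

- at most $3L\le6k$ points,
- at least $pL/2$ points where $f$ is at or above the top of this interval, and
- at least $pL/2$ points where $f$ is at or below its bottom.

On this event, the points in the arc have $\mathcal E\ge pL\theta_a^2/4$, and at least $2k$ of the blocks of length $8k$ contain them all. Every point lies in only two of the arcs $I_a\cup I_{a+1}$. So the values of $\mathcal E$ for the arcs whose points lie in a given block sum to at most twice its value for the block. Hence
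$$E[Q_k(f)]\gtrsim E[Q_{8k}(f)]\gtrsim L\sum_a\theta_a^2. \tag{13}$$

*Step 4: conclusion.* Let $q^\pm$ be the step functions with values $q_a^\pm$. The functions $w^+=(f-q^+)_+$ and $w^-=(q^--f)_+$ have sparse support. By (2), taking positive parts does not increase $Q_k$. Thus (12), (10) and (13) give
$$nE[(w^\pm)^2]\lesssim E[Q_k(f)]+E[Q_k(q^\pm)]\lesssim E[Q_k(f)]+k\sum_a\theta_a^2\lesssim E[Q_k(f)].$$
The remainder $f^0=f-w^++w^-$ lies between $q^-$ and $q^+$. Its oscillation on an arc of length $1/M$ starting in $I_a$ is at most $\theta_a$, so $n\,\omega^2(f^0,1/M)\le L\sum\theta_a^2$. The triangle inequality for $\omega$, together with (13) and Lemma 1, completes the proof. □

### 3.4 Two-Sided Variance Bounds

Let $X_{i,j}$ and $\mathbf U_{i,j}$ be the state and input of copy $i$ at step $j$. By (1) and Proposition 3, $\bar Y_n-\mu$ is the sum over $j$ of the martingale differences $n^{-1}\sum_ig_j(X_{i,j-1})(\mathbf U_{i,j})$. Let $\sigma_{n,j}^2$ be the variance of the $j$th one, so that
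$$\mathrm{Var}[\bar Y_n]=\sum_{j\ge1}\sigma_{n,j}^2.$$

**Theorem 6** *Put*
$$\bar g_j=E\,g_j(X_{j-1}),\qquad\Omega_{n,j}=\sum_{r\ge0}\omega_j^2\big(g_j^{(r)},b^r/n\big).$$
*There are positive constants $c$, $C$ and $n_0$, depending only on $b$, $d$ and $t$, such that for every chain and cost as in Section 1, all sorting functions and every $j$,*
$$\sigma_{n,j}^2\le v_n(\bar g_j)+C\,\Omega_{n,j}/n.$$
*If Assumption 1 holds and $n\ge n_0$, then also*
$$\sigma_{n,j}^2\ge v_n(\bar g_j)+c\,\Omega_{n,j}/n.$$

**Proof.** Condition on the past and the labels, and apply (6) to the responses of the ranked copies. Let $\hat g_j$ be their average. After taking expectations, Lemmas 4 and 1 give
$$0\le\sigma_{n,j}^2-E[v_n(\hat g_j)]\lesssim\Omega_{n,j}/n.$$
Under Assumption 1 and for $n\ge n_0$, Lemmas 2 and 5 turn $\lesssim$ into $\asymp$.

Since $v_n$ is a nonnegative quadratic form and $E[\hat g_j]=\bar g_j$,
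$$E[v_n(\hat g_j)]=v_n(\bar g_j)+E[v_n(\hat g_j-\bar g_j)].$$
By (7) and Jensen's inequality, the last term is at most $(\Gamma/n)\sum_{r\ge m-t-d}\mathrm{Var}[g_j^{(r)}(X_{j-1})]$. These levels have $b^r/n\ge1/\Gamma$, so by Lemma 1 this is $\lesssim\Omega_{n,j}/n$. □

The bounds for step $j$ involve no sorting function other than $h_j$. Up to a constant factor, the sorting functions can therefore be optimized one step at a time. The proof also applies if the states entering step $j$ are an independent sample, because such a sample satisfies (9). Thus, when both bounds apply, the order of the variance added at a step does not benefit from any low discrepancy in the incoming states.

The rotation cannot simply be omitted from the lower bound. Take $d=1$, $b=2$, $t=0$ and $m\ge2$. Let $X_1=\mathrm{sign}(U_1-1/2)$ and $Y=X_1\,\mathrm{sign}(U_2-1/2)$, and sort by $X_1$. The plain version has variance 0, although $\Omega_{n,2}>0$.

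In a prime base, the linear scramble with digital shift of Matoušek (1998) gives each pair of points the same law as the nested scramble, so all our second moment statements remain valid. Fourth moments were needed only for $E[\lambda^\pm]\lesssim1$ in Lemma 4, where Chebyshev's inequality gives $E[\lambda^\pm]\lesssim\log n$. Theorem 6 therefore holds for this scramble with $C\log n$ and $c/\log n$ in place of $C$ and $c$.

## 4 Illustrations

Assumption 1 holds throughout this section, and $n$ is large. Constants may now depend on the model unless we say otherwise.

### 4.1 Which Sorting Functions Beat the Monte Carlo Rate

**Corollary 7** *Let*
$$\sigma^2(h)=\sum_{j\ge1}E\big\|g_j(X_{j-1})-E[g_j(X_{j-1})\mid h_j(X_{j-1})]\big\|^2.$$
*With the constants of Theorem 6,*
$$c\,\sigma^2(h)\le\liminf n\mathrm{Var}[\bar Y_n]\le\limsup n\mathrm{Var}[\bar Y_n]\le C\sigma^2(h).$$
*In particular, $\mathrm{Var}[\bar Y_n]=o(1/n)$ if and only if, at every step, the response is a.s. a function of $h_j(X_{j-1})$.*

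**Proof.** The moving averages of $s\mapsto E[f\mid S=s]$ converge in $L^2$, so $\omega_j^2(f,\delta)\to E\|f-E[f\mid S]\|^2$ as $\delta\to0$. When $f$ depends only on the state, $E[f\mid S]=E[f\mid h_j(X_{j-1})]$. By (1) and dominated convergence, $\sum_j\Omega_{n,j}\to\sigma^2(h)$. In the same way, (7) gives $n\sum_jv_n(\bar g_j)\to0$. □

Sorting functions are often chosen to forecast the expected future cost (Puchhammer et al., 2021). Even an exact forecast can fail the criterion. Let $X_2=(U_1,U_2)$, and let the cost $Y=U_1+(U_2-\frac12)(U_3-\frac12)$ be paid at step 3. Sorting by $V_2(X_2)=U_1$ gives $\sigma^2(h)=1/144$, whereas sorting by $U_2$ gives $\sigma^2(h)=0$. The sort must predict how the expected cost reacts to the next random input.

### 4.2 Pricing an Asian Option

Consider an arithmetic Asian call on a geometric Brownian motion, with $s\ge3$ dates and positive strike $K_0$. The state is the current price together with the running sum or average, and each price is generated by inversion. L'Ecuyer et al. (2008) sorted by the price. They saw the variance reduction level off, and suggested that better sorting functions might exist.

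**Proposition 8** *If $h_s$ is locally Lipschitz, then $\mathrm{Var}[\bar Y_n]\asymp1/n$.*

**Proof.** Let $y$ be the price and $a$ the sum before the last step. Their joint density is positive on the connected open set $O=\{0<y<a<sK_0\}$. The response is a multiple of the centered version of $(a+y\xi(u)-sK_0)_+$, where $\xi$ is a lognormal quantile function. On $O$, its slope in $\xi$ determines $y$, and its kink then determines $a$.

If $\sigma^2(h)=0$, then $h_s$ is therefore injective on a subset $O'\subset O$ of full Lebesgue measure. By the coarea formula,
$$\int_{O'}|\nabla h_s|=\int\mathrm{length}\big(O'\cap h_s^{-1}(z)\big)\,dz=0.$$
Hence $h_s$ is constant on $O$, a contradiction. Corollary 7 now applies. □

Changing from one locally Lipschitz sorting function to another can thus improve only the constant.

### 4.3 A Sort of Optimal Order

From now on, $d=1$ and $b=2$. The proof of Lemma 2 gives $v_n(y)=n^{-1}\sum_{r\ge m}\|y^{(r)}\|^2$. Theorem 6 becomes $n\sigma_{n,j}^2\asymp\Phi_j(g_j)$, with absolute constants, where
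$$\Phi_j(g)=\sum_{r<m}\omega_j^2(g^{(r)},2^r/n)+\sum_{r\ge m}E\|g^{(r)}(X_{j-1})\|^2. \tag{14}$$
Note that $\Phi_j^{1/2}$ is a seminorm and $\Phi_j(g)\le E\|g(X_{j-1})\|^2$.

Suppose that the response at step $j$ has the form
$$g_j(x)=\sum_{e=1}^D\psi_e(x)f_e, \tag{15}$$
where $\psi=(\psi_1,\dots,\psi_D)$ is bounded and the $f_e\in\mathcal H$ are linearly independent and of bounded variation. This holds, for instance, if $Y$ is bounded and step $j$ selects one of $D+1$ events according to a fixed partition of $[0,1)$ into intervals. The $\psi_e$ are then differences between the expected costs after the different events.

**Proposition 9** *Let (15) hold with $D\ge3$, on any state space.*

*(a) Sorting $\psi(x)$ along a Hilbert curve gives $\sigma_{n,j}^2\lesssim n^{-1-2/D}$.*

*(b) If the law of $\psi(X_{j-1})$ has a nonzero absolutely continuous part, then $\sigma_{n,j}^2\gtrsim n^{-1-2/D}$ for every ranking rule, including rules that depend on the whole array and its past.*

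**Proof.** For (a), we use the Hölder continuity of the curve, with exponent $1/D$, as in He and Owen (2016) and Li et al. (2022). Cut the circle into $1/\delta$ arcs of length $\delta$. Except for the arc through 0, they correspond to pieces of the curve whose parameter lengths $\lambda_a$ sum to at most 1. The average conditional variance of $\psi$ is thus $\lesssim\delta+\delta\sum\lambda_a^{2/D}\lesssim\delta^{2/D}$. Bounded variation gives $\|f_e^{(r)}\|^2\lesssim2^{-r}$, and so
$$\Phi_j(g_j)\lesssim\sum_{r<m}2^{-r}(2^r/n)^{2/D}+1/n\lesssim n^{-2/D}.$$

For (b), Lemma 2 and the inequality $Q_{2^{r+1}}\ge Q_2$ give, for any ranking rule,
$$n^2\sigma_{n,j}^2\gtrsim E\sum_i|\psi(Z_{i+1})-\psi(Z_i)|^2\ge(E[\mathcal L])^2/n,$$
where $\mathcal L$ is the length of the closed polygon through the points $\psi(Z_i)$.

For small $\epsilon$, a grid of side $\epsilon$ has $\gtrsim\epsilon^{-D}$ cubes of probability $\gtrsim\epsilon^D$. Take $\epsilon=(C'/n)^{1/D}$ with $C'$ large. By Proposition 3 and Chebyshev's inequality, each of these cubes is occupied with probability at least $1/2$. Among the occupied cubes, a fraction at least $2^{-D}$ are pairwise at distance $\epsilon$ or more. Hence $E[\mathcal L]\gtrsim\epsilon^{1-D}\asymp n^{1-1/D}$. □

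Part (b) covers the multivariate batch and split sorts compared by L'Ecuyer et al. (2018). The best order is set by the dimension $D$ of the response, whatever the dimension of the state. The sort in (a) requires knowledge of $\psi$, so in practice it is a target to approximate.

### 4.4 An Unbounded Number of Steps

Let the states lie in $\mathbb R\cup\{\infty\}$ and be sorted by value. Suppose that $\sum\|f(x_{i+1})-f(x_i)\|^2\le B^2$ for every increasing sequence of states. If $1/\delta$ is an integer, bounding the conditional variance on each of $1/\delta$ arcs by the squared oscillation gives
$$\omega^2(f,\delta)\le2B^2\delta. \tag{16}$$

**Proposition 10** *Suppose that each $g_j(x)$ has supremum norm and total variation at most $B_j$, and that $\sum\|g_j(x_{i+1})-g_j(x_i)\|_1\le B_j$ for every increasing sequence of states. Then, with an absolute constant,*
$$\mathrm{Var}[\bar Y_n]\lesssim n^{-3/2}\sum_{j\ge1}B_j^2\,P[\tau\ge j]^{1/2}.$$

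**Proof.** Put $p_j=P[\tau\ge j]$. By (16), a level $r<m$ contributes $\lesssim B_j^22^r/n$ to (14). The response vanishes when $\tau<j$, so the levels $r\ge r_0$ together contribute at most $p_jB_j^22^{-r_0}$. Take the smallest $r_0\ge0$ with $4^{r_0}\ge np_j$. □

### 4.5 A Regenerative Queue

Consider an $M/M/1$ queue with arrival rate 1 and mean service time $\rho<1$, started empty. Odd steps add a service time $-\rho\ln(1-u)$ to the state, and even steps subtract an interarrival time $-\ln(1-u)$. A positive result is the waiting time of the next customer. Otherwise the cycle ends and the state becomes $\infty$. We sort by the state.

Let $\bar w=\rho^2/(1-\rho)$ be the steady-state mean waiting time. For a constant $\kappa$, let $Y=\sum(W_k-\kappa)$, summed over the waiting times $W_k$ in the cycle. The case $\kappa=0$ is a regenerative example of L'Ecuyer et al. (2008).

**Proposition 11** *We have $\mathrm{Var}[\bar Y_n]\asymp n^{-3/2}$ if $\kappa\ne\bar w$, and $\mathrm{Var}[\bar Y_n]\asymp n^{-2}\log^4n$ if $\kappa=\bar w$.*

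**Proof.** The underlying random walk has negative drift and exponential moments. So, for some $\eta,\eta'>0$,
$$E[e^{\eta X_j};X_j\ne\infty]\lesssim e^{-\eta'j}. \tag{17}$$
Put $\gamma=1/(2(1-\rho))$, $\mu=(\bar w-\kappa)/(1-\rho)$ and $v(w)=\gamma(w^2+2w)+\mu(w+1)$. Direct computation shows that $v$ has drift $-(w-\kappa)$ over one pair of steps of the unstopped walk. Its mean at the final undershoot, which is minus a standard exponential variable, is zero. By optional stopping, justified by (17), $v(w)$ is the expected remaining cost when the current customer waits $w$. In particular $E[Y]=v(0)=\mu$. After an odd step, the expected remaining cost is $\gamma x^2+\mu x$.

Let $\xi(u)$ be the signed increment at step $j$. We can write $g_j=g_j'+\mu g_j''$, with both parts zero at $\infty$. Here $g_j'(x)$ is the centered version of $\psi(x+\xi(u))$, where $\psi(y)=\gamma y_+^2+\beta y_+$ and $\beta$ depends only on the parity of $j$. The part $g_j''(x)$ is the centered version of $1\{x+\xi(u)>0\}$ at even steps, and is zero at odd steps.

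For a dyadic interval $J$, let $c_J(x)$ be half the difference between the means of $g(x)$ on the right and left halves of $J$. Summing over the intervals of level $r$,
$$\|g^{(r)}\|^2=2^{-r}\sum_Jc_J^2,\qquad\omega^2(g^{(r)},\delta)=2^{-r}\sum_J\omega^2(c_J,\delta). \tag{18}$$

*The jump part.* The proof of Proposition 10 and (17) give $\sum_j\Phi_j(g_j'')\lesssim n^{-1/2}$. At step 2, in terms of the position $s$, the indicator is $1\{u<1-(1-s)^\rho\}$. Take $r=\lfloor m/2\rfloor$, so that $\delta=2^r/n\asymp2^{-r}$. For each $J\subset[1/4,1/2]$, the function $|c_J|$ of $s$ is a tent of height $1/2$, with width $\asymp\delta$ and slopes of size $\asymp1/\delta$. Hence $\omega^2(c_J,\delta)\gtrsim\delta$, and (18) yields $\sum_j\Phi_j(g_j'')\asymp n^{-1/2}$.

*The continuous part, upper bound.* On $[0,x^*]$, the supremum norm and the variation of $x\mapsto\psi'(x+z)$ are $\lesssim1+x^*+|z|$. Let $J$ be the $i$th interval of level $r$ from the right. For $u$ uniform on its left half and $u'=u+2^{-r-1}$,
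$$c_J(x)=\frac12E\int_{\xi(u)}^{\xi(u')}\psi'(x+z)\,dz.$$
The logarithmic form of $\xi$ gives $E|\xi(u')-\xi(u)|\asymp1/i$ and $E[|\xi(u')-\xi(u)|\,|\xi(u')|]\lesssim(1+r)/i$. The supremum norm and the variation of $c_J$ on $[0,x^*]$ are therefore $\lesssim(1+x^*+r)/i$. By (16) and (18),
$$\Phi_j(g_j'1\{x\le x^*\})\lesssim m(x^*+m)^2/n.$$
Take $x^*=C'm$ with $C'$ large. By (17), the states above $x^*$ and the steps beyond $x^*$ contribute $O(1/n)$ to $\sum_jE\|g_j'(X_{j-1})\|^2$. Thus $\sum_j\Phi_j(g_j')\lesssim m^4/n$. The triangle inequality now settles the case $\mu\ne0$.

*The continuous part, lower bound.* Let $\mu=0$, let $j\ge3$ be odd, and let $J$ be the rightmost interval of level $r$. On $J$ we have $\xi\ge\rho r\ln2$. So $c_J(x)\gtrsim r$ at every finite state, whereas $c_J(\infty)=0$.

The state $\infty$ has probability bounded away from zero, and the finite states have probability at least $e^{-C''j}$. For $m/4\le r\le m/2$ and $j\le c'm$ with $c'$ small, both probabilities exceed $\delta=2^r/n$. The arcs that straddle the boundary between the two groups then give $\omega^2(c_J,\delta)\gtrsim r^2\delta$. By (18), each such pair $(j,r)$ contributes $\gtrsim m^2/n$. There are $\asymp m^2$ pairs. □

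The ratio estimator of $\bar w$ divides the average total wait per cycle by the average number $\bar N\ge1$ of customers per cycle. Its error is $\bar Y_n/\bar N$ with $\kappa=\bar w$, and the simulated paths do not depend on $\kappa$. Its mean square error is therefore $O(n^{-2}\log^4n)$, although its numerator has variance of order $n^{-3/2}$. The slower rate comes from the jump in expected cost at regeneration, and this jump cancels in the ratio.

## 5 Conclusion

Under Assumption 1, finding the order of the variance of array-RQMC reduces to an approximation problem for a single copy of the chain. This reduction holds uniformly over chains, sorting functions and horizons, and it identifies the response as the quantity that a sort should predict.

Our lower bounds do not cover nets with $t>0$ or the plain version, which can converge faster than the rotated one. Neither bound covers lattice rules or nets whose first coordinate is left unscrambled, which were used in most of the original experiments. These cases remain open, as does the efficient estimation of the response from pilot runs.
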